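# Targeting a Small Subsidy: Minimax Regret and the Curvature of the Propensity Score

Claude

*Autonomous unpublished manuscript*

## Abstract

I study the binary encouragement rules of Liu (2022) when the encouragement is a price cut of size $a$ and eligibility is a linear score that may use the instruments. The model has a logit first stage, a partially linear marginal treatment effect (MTE), bounded outcomes, discrete covariates and smoothly distributed instruments. The subsidy is offered inside the support of the instruments. I determine the minimax regret up to constants, uniformly in $a$, when the level sets of the propensity score have zero, one, or at least two nonzero principal curvatures throughout. For a small subsidy and an MTE that is only assumed bounded, the regret per unit of subsidy is of order $(\log n/n)^{1/3}$, $\log n/\sqrt n$ and $1/\sqrt n$, respectively. One plug-in rule attains all three rates. If the MTE need not be separable, the slowest rate is a lower bound whatever the curvature.

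## 1 Introduction

A policymaker who cannot mandate a treatment can often lower its price for some people. Liu (2022) treats the price as an instrument, expresses the welfare of such encouragement rules through the MTE, and chooses eligibility by empirical welfare maximization (EWM). Liu's Theorem 2 bounds the regret by the slowest of three rates: that of the propensity score, the sup-norm rate of the outcome regression, and $n^{-1/2}$. Liu also proposes a doubly robust rule aimed at the rate $n^{-1/2}$ and conjectures that this rate is a lower bound.

These guarantees do not reflect the size of the intervention. A subsidy of size $a$ moves welfare by $O(a)$, so a regret bound is informative only when it is small relative to $a$. The concern is practical: in Liu's application, the largest estimated welfare gain and $n^{-1/2}$ are both about $0.022$.

This paper finds how far the guarantees can be improved as a function of both $a$ and $n$. I use the functional forms of Liu's application: a logit first stage, a partially linear MTE and linear eligibility scores. I assume that outcomes are bounded, covariates are discrete, the instruments have a smooth density, take-up falls with price, and the subsidy stays inside the support. Let $s\ge1$ be the smoothness of the integrated MTE, so that $s=1$ corresponds to a bounded MTE. Put

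$$h=(\log n/n)^{1/(2s+1)},\qquad b=\max\{a,h\}.$$

The main result concerns the number $r$ of nonzero principal curvatures of the level sets of the propensity score in instrument space.

| Curvature on the policy region | Minimax regret divided by $a$ | The same for $a\le h$, $s=1$ |
|---|---|---|
| $r=0$ throughout | $\sqrt{\log(1/b)/(nb)}$ | $(\log n/n)^{1/3}$ |
| $r=1$ throughout | $\log(1/b)/\sqrt n$ | $\log n/\sqrt n$ |
| $r\ge2$ throughout | $1/\sqrt n$ | $1/\sqrt n$ |

Every entry is sharp up to constants. The lower bounds hold even if the propensity score and the distribution of covariates and instruments are known. The upper bounds are attained by one plug-in EWM rule that knows neither. For fixed $a$, this rule has regret of order $n^{-1/2}$ and no rule does better, so the conjectured rate is right in this model. As $a$ shrinks, the problem splits into three regimes.

The reason is geometric. A small subsidy moves a thin layer of people across the eligibility boundary. Their contribution to welfare is an integral of the outcome regression over that boundary. If the boundary lies along a level set of the propensity score, all these people share one propensity score, and the regression must be learned at a single point. Curvature spreads their propensity scores out. With one curvature the resulting density just fails to be square integrable, and with two it is square integrable.

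I also treat inflection points and nonseparable MTEs, and I give a single sharp formula for a two-instrument logit whose interaction coefficient may be arbitrarily small.

**Related Literature:** The paper touches three lines of work.

First, Kitagawa and Tetenov (2018) and Athey and Wager (2021) establish root-$n$ minimax regret for policy classes of finite VC dimension. The latter allow infinitesimal nudges of a continuous treatment, with eligibility based on covariates. Here eligibility may depend on the shifted variable itself, as in Liu (2022), and this creates the boundary term. Interventions that depend on the natural value of a variable also appear in Haneuse and Rotnitzky (2013), and in Lin and Syrgkanis (2026), who find improving directions under partial identification. Chen and Xie (2022) characterize optimal subsidies at the population level in the MTE model of Heckman and Vytlacil (2005).

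Second, Carneiro, Heckman and Vytlacil (2010) observe that marginal policy effects can be regular parameters. The closest statistical work is Chen and Gao (2025). They show that the integral of an unrestricted Hölder regression over a hypersurface has minimax rate $n^{-s/(2s+1)}$, whatever the curvature of the hypersurface. The first row of the table is a regret counterpart of that rate. The other rows show that an index structure makes curvature matter. I know of no earlier regret bounds of this kind.

Third, several tools are borrowed. The geometric estimates adapt van der Corput's method (Stein, 1993, Chapter VIII; Carbery, Christ and Wright, 1999) and the classical study of degenerate Gauss maps (Hartman and Nirenberg, 1959). The linear coefficients are estimated in the spirit of Robinson (1988) and Yatchew (1997). Using a kernel of extra order at the usual bandwidth is a familiar device in the literature on plug-in properties (see Bickel and Ritov, 2003). The last step of the lower bound is a list form of Fano's inequality, as in Duchi and Wainwright (2013).

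**Organization:** Section 2 describes the model and its geometry. Section 3 gives the rule and the regret bounds. Section 4 contains two extensions, Section 5 treats the logit with an interaction, and Section 6 closes. Appendix A proves the statistical results and Appendix B the geometric ones.

## 2 Encouragement by a Subsidy of Given Size

### 2.1 Setup

The data are $n$ independent copies of $(Y,D,V)$, where $V=(X,Z)$ collects covariates $X$ and instruments $Z\in\mathbb R^L$. The first instrument $Z_1$ is the price. Let $S=(X,Z_{-1})$, which contains no constant and may be empty. Write $e_1$ and $\partial_1$ for the unit vector and the derivative in the price direction. As in Liu (2022, Section 4.1), treatment at price $z_1$ is

$$D(z_1)=1\{p(X,z_1,Z_{-1})\ge U\},\qquad U\mid V\sim\mathrm{Unif}[0,1],$$

with $D=D(Z_1)$ and $Y=DY(1)+(1-D)Y(0)$.

**Assumption 1** (Design and First Stage).

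(i) $X$ has finite support $\mathcal X$. Given $X=x$, the vector $Z$ is supported on a compact box $\mathcal Z$, where it has a positive $C^2$ density $f_x$.

(ii) $p=p_\gamma=\Lambda(q)$ with $q(v)=\xi(v)^\top\gamma$. Here $\Lambda$ is the logistic function, $\xi$ is known and $C^\infty$ in $z$, and $E[\xi(V)\xi(V)^\top]$ is nonsingular. The parameter lies in a known compact convex set $\Gamma$. For every $\gamma\in\Gamma$, $\partial_1q<0$ on $\mathcal X\times\mathcal Z$.

(iii) With $B_\gamma=((1-p_\gamma)S^\top,p_\gamma S^\top)^\top$, the eigenvalues of $E[\mathrm{Var}(B_\gamma(V)\mid p_\gamma(V))]$ are bounded away from zero over $\Gamma$.

Part (iii) is a rank condition of Robinson's type. It is automatic without covariates, since the law of $(p_\gamma(V),Z_{-1})$ then dominates a fixed multiple of Lebesgue measure on a cube of fixed size.

Fix known constants $s\ge1$ and $M\ge1$. The Hölder norm $\|g\|_{(s)}$ is the largest of the sup norms of $g,\dots,g^{(\lceil s\rceil-1)}$ and the Hölder constant of order $s-\lceil s\rceil+1$ of the last of these functions.

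**Assumption 2** (Partially Linear Outcomes). For $d=0,1$, $|Y(d)|\le M$ and
$$E[Y(d)\mid V,U]=S^\top\beta_d+k_d(U).$$
The vector $\beta=(\beta_0^\top,\beta_1^\top)^\top$ has norm at most $M$. The function $G(u)=\int_0^uk_1+\int_u^1k_0$ satisfies $\|G\|_{(s)}\le M$.

The MTE is $S^\top(\beta_1-\beta_0)+G'(u)$, and the outcome regression is

$$m(v)=E[Y\mid V=v]=B_\gamma(v)^\top\beta+G(p(v)).$$

Fix a closed box $Q$ with nonempty interior and a number $\bar a\in(0,1/2]$ such that $\bar Q=\bigcup_{0\le t\le\bar a}(Q-te_1)$ lies in the interior of $\mathcal Z$. The two manipulations are the status quo and a subsidy of size $a\in(0,\bar a]$ offered on $Q$:

$$\alpha_0(v)=z_1,\qquad\alpha_1(v)=z_1-a\,1\{z\in Q\}.$$

A rule $\pi$ assigns $\alpha_1$ to those with $\pi(V)=1$. The policy class is

$$\Pi=\{v\mapsto1\{\lambda_0+\lambda^\top v\ge0\}\}.$$

All results also hold, with the same proofs, if the coefficients on $x$ are restricted to zero.

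Let $W(\pi)$ be the mean outcome under $\pi$, and let $R(\pi)=\sup_{\pi'\in\Pi}W(\pi')-W(\pi)$. Fix the law of $V$ and the parameter $\gamma$, and let $\mathcal P$ contain all models that then satisfy Assumption 2. The minimax regret is

$$R_n^*(a)=\inf_{\tilde\pi}\ \sup_{\mathcal P}E[R(\tilde\pi)].$$

The infimum runs over all statistical decision rules with values in $\Pi$. They may be randomized and may use $\gamma$ and the law of $V$.

Throughout, $c$ and $C$ are positive constants that may change between occurrences. They never depend on $n$, $a$, $\pi$, the scale $\eta$ used below, or the member of $\mathcal P$. All regret bounds are asserted for $n\ge n_0$ and all $a\in(0,\bar a]$, where $n_0$ is such a constant and ensures $b\le1/2$.

### 2.2 Representation of Welfare via the Eligibility Boundary

For a function $\varphi$ of $v$ and a function $\psi$ of $u$, define

$$\Delta_\pi(\varphi)=E\big[\pi(V)1\{Z\in Q\}\{\varphi(X,Z-ae_1)-\varphi(V)\}\big],\qquad T_\pi(\psi)=\Delta_\pi(\psi\circ p).$$

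Integrating over $U$ gives $W(\pi)=E[Y]+\Delta_\pi(m)$, which is Liu's Corollary 3 in this model.

The eligible set $A_x=\{z\in Q:\pi(x,z)=1\}$ is a convex polytope with at most $2L+1$ facets. Let $\mathbf n$ be its outward unit normal. Let $\sigma$ be $(L-1)$-dimensional measure, which is counting measure if $L=1$. Write $p_t(z)=p(x,z-te_1)$.

**Lemma 1.** Under Assumption 1, for bounded $\varphi$ and Lipschitz $\psi$,

$$|\Delta_\pi(\varphi)|\le Ca\sup_{\mathcal X\times\bar Q}|\varphi|,\tag{1}$$

$$T_\pi(\psi)=\sum_x\Pr(X=x)\int_0^a\Big[\int_{A_x}\psi(p_t)\,\partial_1f_x\,dz-\int_{\partial A_x}\psi(p_t)f_x\mathbf n_1\,d\sigma\Big]dt.\tag{2}$$

Terms for which $A_x$ has empty interior are omitted.

The first integral in (2) is an ordinary average. The second ranges over a null set and determines the rate.

### 2.3 Contact between Boundaries and Level Sets

A *flat piece* is the intersection of a hyperplane with a convex polytope in $\bar Q$ that has at most $2L+1$ facets. The next assumption uses a function $\omega$ to measure how much of a flat piece can lie within $\eta$ of one propensity level.

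**Assumption 3** (Contact).

(i) For every $x$, flat piece $F$, function $w\in C^1(F)$ and $\eta\in(0,1]$, and every $C^1$ function $\Psi$ with $|\Psi'|\le1$ and $|\Psi|\le\eta$ on $p(x,\bar Q)$,
$$\Big|\int_F\Psi'(p(x,z))\,w(z)\,d\sigma\Big|\le C\|w\|_{C^1(F)}\,\omega(\eta).$$

(ii) There are $x_0\in\mathcal X$ and an interval $J$ of length at least $c$ with the following property. For each $u\in J$ there is a hyperplane $H_u$ that meets the interior of $Q$, whose unit normal has first coordinate at least $c$ in absolute value, and for which
$$\sigma\{z\in H_u\cap Q:|p(x_0,z)-u|\le\eta\}\ge c\,\omega(\eta)\qquad(0<\eta\le c).$$
Moreover, for the same $u$ and $\eta$, every $x$, and both faces $F$ of $Q$ orthogonal to $e_1$,
$$\sigma\{z\in F:|p(x,z)-u|\le\eta\}\le C\eta.$$

Part (i) yields upper bounds and part (ii) lower bounds. Call $\omega:(0,1]\to(0,1]$ a *modulus* if it is nondecreasing and $\omega(\eta)^2/\eta$ is nonincreasing.

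Let $r(x,z)$ be the rank of the Hessian of $q(x,\cdot)$ as a bilinear form on the tangent space $(\nabla_zq)^\perp$. This is the number of nonzero principal curvatures of the level set through $z$. In economic terms, it counts the directions in which the rates of substitution between instruments change along an isoquant of take-up.

**Lemma 2.** Suppose that Assumption 1 holds.

(a) Assumption 3(i) always holds with $\omega\equiv1$. It holds with $\omega(\eta)=\eta^{1/2}$ if $r\ge1$ on $\mathcal X\times\bar Q$, and with $\omega(\eta)=\eta^{3/4}$ if $r\ge2$ there.

(b) If some $r(x_0,\cdot)$ equals a constant $r\in\{0,1\}$ on a nonempty open subset of $Q$, then Assumption 3(ii) holds with $\omega(\eta)=\eta^{r/2}$.

**Example 1** (No Curvature). If there is one instrument, or if $q$ is linear in $z$, then $r=0$.

**Example 2** (One Curvature). If $L=2$ and $q$ is linear in $z$ apart from a nonzero interaction $z_1z_2$, then $r=1$ wherever both partial derivatives are nonzero.

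**Example 3** (Two Curvatures). If $L=3$ and $q=-z_1+z_2z_3$, then $r=2$.

## 3 EWM and Regret Properties

Let $K$ be a $C^\infty$ kernel supported on $[-1,1]$ that integrates to one and has vanishing moments of orders $1,\dots,\lceil s\rceil+1$. Put $K_h=h^{-1}K(\cdot/h)$. Cut $[0,1]$ into $\lceil\sqrt n\rceil$ equal bins. Split the sample into four parts of size $\lfloor n/4\rfloor$, and use one part for each of the following steps. The symbol $E_n$ denotes the average over the part in use.

1. Compute the logit maximum likelihood estimator $\hat\gamma$ over $\Gamma$. Set $\hat p=p_{\hat\gamma}$ and $\hat B=B_{\hat\gamma}$.
2. Regress $Y$ on $\hat B$ and dummies for the bin of $\hat p$. Let $\hat\beta$ be the coefficient on $\hat B$, projected onto the ball of radius $M$. Set it to zero if it is not unique.
3. Let $\tilde G$ be the step function equal on each bin to the mean of $Y-\hat B^\top\hat\beta$ in that bin, and to zero on empty bins. Set $\hat m=\hat B^\top\hat\beta+(K_h*\tilde G)\circ\hat p$.
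4. Let $\hat\pi$ maximize $E_n[\pi(V)\hat\tau(V)]$ over $\Pi$, where $\hat\tau(v)=1\{z\in Q\}\{\hat m(x,z-ae_1)-\hat m(v)\}$.

This is a split-sample version of Liu's feasible EWM rule. It estimates no density, and its bandwidth depends on neither $a$ nor the geometry. Define

$$I(b)=\int_b^1\frac{\omega(\eta)^2}{\eta^2}\,d\eta.$$

**Theorem 1.** Suppose that Assumptions 1, 2 and 3(i) hold. If $\omega$ is a modulus, then

$$\sup_{\mathcal P}E[R(\hat\pi)]\le Ca\sqrt{\frac{I(b)\log(1/b)}n}.$$

If $\omega(\eta)=\eta^{3/4}$, then $\sup_{\mathcal P}E[R(\hat\pi)]\le Ca/\sqrt n$.

**Theorem 2.** Under Assumptions 1 and 2, $R_n^*(a)\ge ca/\sqrt n$. If Assumption 3(ii) also holds with a modulus $\omega$, then

$$R_n^*(a)\ge ca\sqrt{\frac{I(b)\log(1/b)}n}.$$

In both theorems, the constants depend on $\gamma$ and $\omega$ only through $\Gamma$, the constants in Assumption 3, and a lower bound on $\omega(1)$. Appendix A contains the proofs.

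I say that *the sharp rate is* $\rho$ if
$$c\rho\le R_n^*(a)\le\sup_{\mathcal P}E[R(\hat\pi)]\le C\rho.$$
For $\omega\equiv1$ one has $I(b)=1/b-1$, and for $\omega(\eta)=\eta^{1/2}$ one has $I(b)=\log(1/b)$. Combining the two theorems with Lemma 2 therefore proves the main result.

**Theorem 3.** Under Assumptions 1 and 2, the sharp rate is

$$\rho=\begin{cases}a\sqrt{\log(1/b)/(nb)}&\text{if }r=0\text{ on }\mathcal X\times\bar Q,\\[2pt] a\log(1/b)/\sqrt n&\text{if }r=1\text{ on }\mathcal X\times\bar Q,\\[2pt] a/\sqrt n&\text{if }r\ge2\text{ on }\mathcal X\times\bar Q.\end{cases}$$

Two consequences need no condition on curvature.

**Corollary 1.** Suppose that Assumptions 1 and 2 hold.

(a) For fixed $a$, both $R_n^*(a)$ and the maximal regret of $\hat\pi$ are of order $n^{-1/2}$.

(b) If $L\le2$, then $R_n^*(a)\ge ca\log n/\sqrt n$ for all $a\le h$.

Part (a) follows by taking $\omega\equiv1$ in Theorem 1 and using the first bound of Theorem 2. It shows that the sup-norm rate of the outcome regression can be removed from Liu's bound in this model, without a doubly robust correction.

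For part (b), the rank is at most one and is lower semicontinuous. It is therefore constant on some open subset of $Q$, and Lemma 2(b) applies. Thus, with discrete covariates, root-$n$ regret per unit of subsidy, uniformly in $a$, requires at least three instruments.

**Remark 1.** When $r=1$, the propensity score along a tangent boundary has a density that behaves like $|u-u_0|^{-1/2}$. Each dyadic scale between $b$ and $1$ then adds the same amount of variance, which accounts for one factor $\sqrt{\log(1/b)}$. The search over $u_0$ accounts for the other. The lower bound accordingly perturbs the MTE at many scales at once.

## 4 Extensions

### 4.1 Inflection Points

The rank can drop on a thin set, and intermediate exponents then appear.

**Proposition 1.** Suppose that Assumptions 1 and 2 hold with $L=2$, and let $k\ge3$. Assume that:

- At every point of $\mathcal X\times\bar Q$ and in every direction, one of the first $k$ directional derivatives of $q$ is nonzero.
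- For some $x_0$, a compact subset of the interior of $Q$ contains, for each $u$ in some nondegenerate interval, a point with $p(x_0,z)=u$ at which the first $k-1$ derivatives of $q$ along the tangent line vanish.

Then the sharp rate is $a\,b^{1/k-1/2}\sqrt{\log(1/b)/n}$.

For example, $q=-z_1-z_2-z_2^3$ has $k=3$ when the line $z_2=0$ meets the interior of $Q$. For $s=1$ and $a\le h$, the regret per unit of subsidy is then of order $(\log n/n)^{4/9}$.

### 4.2 Nonseparable Marginal Treatment Effects

Curvature helps because separability lets observations with different $Z_{-1}$ inform a common function $G$. To make this precise, enlarge $\mathcal P$ by adding all models with $|Y(d)|\le M$ in which $E[Y(d)\mid V,U]$ depends only on $(S,U)$ and $m(V)=\mu(S,p(V))$. Here $\mu$ is any function whose Hölder norm of order $s$, jointly in $(z_{-1},u)$, is at most $M$.

**Proposition 2.** Under Assumption 1, the minimax regret over the enlarged class is at least $ca\sqrt{\log(1/b)/(nb)}$, whatever the curvature.

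## 5 Application to a Logit with an Interaction

The first stage in Liu's application has two instruments and the form

$$q(x,z)=c_0(x)+c_1(x)z_1+c_2(x)z_2+\theta z_1z_2.\tag{3}$$

When both instruments move take-up, Theorem 3 gives different rates at $\theta=0$ and at a fixed $\theta\ne0$. The next result covers the whole transition.

**Theorem 4.** Suppose that Assumptions 1 and 2 hold with $q$ as in (3), and that $\partial_2q\ne0$ on $\mathcal X\times\mathcal Z$ for every $\gamma\in\Gamma$. With constants that are uniform over $\gamma\in\Gamma$, the sharp rate is

$$\rho=a\sqrt{\frac{\log(1/b)}n\cdot\frac{\log(1+|\theta|/b)}{|\theta|}},$$

where the last fraction is read as $1/b$ at $\theta=0$.

The interaction therefore improves the order of the regret exactly when $|\theta|/b\to\infty$. It must be large relative to both the subsidy and the bandwidth. The rule $\hat\pi$ obtains this improvement without knowing $\theta$.

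The theorem concerns the specification and not Liu's Indonesian data, in which tuition is discrete and its estimated effect on take-up changes sign.

## 6 Conclusion

In the model studied here, the conjectured root-$n$ rate is correct for a fixed subsidy, and a plug-in rule attains it. For small subsidies, the best guarantee depends on how closely an eligibility boundary can follow a level set of the propensity score.

The analysis takes the smoothness $s$ as known and does not track how constants depend on dimension. The lower bounds concern rules that stay within the linear class. Nonparametric first stages, and subsidies that leave the support, are not covered.

## Appendix A: Proofs

By compactness, $c\le p_\gamma\le1-c$, $|\partial_1p_\gamma|\ge c$ and $\|\nabla_zp_\gamma\|\le C$, uniformly over $\Gamma$. Changing variables from $z_1$ to $p_\gamma$ shows that $p_\gamma(V)$ has a density bounded by $C$. Since $\bar Q$ is interior to $\mathcal Z$, the same change of variables gives a constant $\eta_1>0$ such that this density is at least $c$ within distance $2\eta_1$ of $p_\gamma(\mathcal X\times\bar Q)$.

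I use three standard facts (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1 and Corollary 2.2.8). The first two hold because $\Pi$ has finite VC dimension.

- **(F1)** In the distance $\Pr(\pi(V)\ne\pi'(V))$, the class $\Pi$ is covered by $(C/\epsilon)^C$ balls of radius $\epsilon\le1$.
- **(F2)** For a fixed bounded function $\tau$, $E\sup_\Pi|(E_n-E)[\pi\tau]|\le C\|\tau\|_\infty/\sqrt n$.
- **(F3)** If a separable process $N_\pi$ has sub-Gaussian increments in a semimetric with covering numbers $\mathcal N(\epsilon)$, then $E\sup|N_\pi-N_{\pi'}|\le C\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$.

**Proof of Lemma 1.** For fixed $(x,z_{-1})$, the function $z_1\mapsto1\{z\in A_x\}f_x(z)$ has total variation at most $C$. Its $L^1$ distance from its translate by $a$ is thus at most $Ca$, which gives (1). For (2), write $\psi(p_a)-\psi(p_0)=-\int_0^a\partial_1[\psi(p_t)]\,dt$, integrate against $f_x$ over $A_x$, and apply the divergence theorem. ∎

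**Lemma A.1.** Suppose that Assumptions 1 and 3(i) hold with $\omega(\eta)\ge c\eta$. Let $\eta\in(0,1]$ and let $\psi=\Phi''$ be Lipschitz. If $|\psi|\le1$, $|\Phi'|\le\eta$ and $|\Phi|\le\eta^2$ on $p(\mathcal X\times\bar Q)$, then

$$|T_\pi(\psi)|\le C\min\{a,\eta\}\,\omega(\eta).$$

*Proof.* For $C^1$ functions $\Psi$ and $w$, the divergence theorem gives

$$\int_{A_x}\Psi'(p_t)w\,dz=\int_{\partial A_x}\Psi(p_t)\frac{w\,\mathbf n_1}{\partial_1p_t}\,d\sigma-\int_{A_x}\Psi(p_t)\,\partial_1\Big(\frac w{\partial_1p_t}\Big)dz.\tag{A.1}$$

Taking $\Psi=\Phi'$ and $w=\partial_1f_x$ bounds the volume integral in (2) by $C\eta$. Each facet of $A_x-te_1$ is a flat piece, so the boundary integral in (2) is at most $C\omega(\eta)$. Hence $|T_\pi(\psi)|\le Ca\,\omega(\eta)$.

For the other bound, consider $\int_{A_x}\psi(p_t)f_x\,dz$ separately at $t=0$ and $t=a$. Apply (A.1) with $\Psi=\Phi'$ and $w=f_x$. The boundary term is at most $C\eta\,\omega(\eta)$, by Assumption 3(i) applied to $\Phi/\eta$. The volume term is at most $C\eta^2$, by a second use of (A.1) with $\Psi=\Phi$. ∎

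**Proof of Theorem 1.** In both cases $\omega$ is nondecreasing and $c\eta\le\omega(\eta)\le1$. Since $b\le1/2$, integrating over $[1/2,1]$ and over $[b,2b]$ gives

$$I(b)\ge c,\qquad\omega(b)^2/b\le2I(b).\tag{A.2}$$

Terms of order $a/\sqrt n$ are therefore within the claimed bounds.

*Step 1: the finite-dimensional parameters.* Let $\delta=\|\hat\gamma-\gamma\|+\|\hat\beta-\beta\|+n^{-1/2}$. I show that

$$E[\delta]\le Cn^{-1/2}.\tag{A.3}$$

Outside an event of probability $O(1/n)$, the eigenvalues of $E_n[\xi\xi^\top]$ are at least $c$. The average log likelihood is then strongly concave on $\Gamma$, so $\|\hat\gamma-\gamma\|\le C\|E_n[\xi(D-p)]\|$. This handles $\hat\gamma$.

Now condition on $\hat\gamma$ and put $\varepsilon=Y-m(V)$. Because $G$ is Lipschitz, $Y-\hat B^\top\beta-\varepsilon$ equals a bin-specific constant plus a remainder of size at most $C(\|\hat\gamma-\gamma\|+n^{-1/2})$.

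Let $\tilde B$ and $B^\circ$ be $\hat B$ minus its sample mean and its population mean within the bin, respectively. Then $E_n[\tilde B\tilde B^\top]$ equals $E_n[B^\circ B^{\circ\top}]$ minus a positive semidefinite matrix formed from the bin means of $B^\circ$. Each bin contributes at most $C/n$ to the expected trace of that matrix, for a total of $Cn^{-1/2}$. Also
$$E[B^\circ B^{\circ\top}]\succeq E[\mathrm{Var}(\hat B\mid\hat p)].$$
By Assumption 1(iii) and the inequalities of Markov and Chebyshev, the eigenvalues of $E_n[\tilde B\tilde B^\top]$ exceed $c$ outside an event of probability $O(n^{-1/2})$. When they do,

$$\|\hat\beta-\beta\|\le C\big(\|E_n[\tilde B\varepsilon]\|+\|\hat\gamma-\gamma\|+n^{-1/2}\big).$$

Given the $V_i$, the $\tilde B_i$ are fixed and bounded, while the $\varepsilon_i$ are independent, centered and bounded. Since $\hat\beta$ is always bounded, (A.3) follows.

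*Step 2: decomposition.* Call a bin *relevant* if it meets the $\eta_1$-neighborhood of $\hat p(\mathcal X\times\bar Q)$. For large $n$, each relevant bin has probability at least $cn^{-1/2}$. Let $\mathcal E$ be the event that each contains at least $c'\sqrt n$ observations from the third part, for a small constant $c'$. Chernoff's bound gives $\Pr(\mathcal E^c)\le C\sqrt n\,e^{-c\sqrt n}$. By (1), the regret never exceeds $Ca$, so it suffices to work on $\mathcal E$.

Let $\mathcal F$ be generated by the first two parts and the $V_i$ of the third. Both $\mathcal E$ and $\delta$ are $\mathcal F$-measurable. Let $\zeta$ be the step function equal to the bin mean $\zeta_j$ of $\varepsilon$ on each relevant bin, and to zero elsewhere. On the relevant bins,

$$|\tilde G-G-\zeta|\le C\delta.\tag{A.4}$$

Given $\mathcal F$, the $\zeta_j$ are independent, centered and sub-Gaussian with variance proxy $Cn^{-1/2}$. The bins have length at most $n^{-1/2}$. By the Cauchy–Schwarz inequality, for every fixed $g\in L^2(\mathbb R)$,

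$$\textstyle\int\zeta g\ \text{ is conditionally sub-Gaussian with variance proxy }C\|g\|_2^2/n.\tag{A.5}$$

Let $\ell=\sup_{[h,1-h]}|(K_h*(G+\zeta))'|$. At each point, $(K_h*\zeta)'$ has variance proxy $C/(nh^3)$, and its derivative is bounded by $Ch^{-2}$. Taking a maximum over a grid of mesh $h^2$ gives

$$E[\ell\mid\mathcal F]\le C+C\sqrt{\log n/(nh^3)}\le C,$$

where the last step uses $s\ge1$.

For large $n$ we have $h\le\eta_1$. By (A.4), on $\mathcal X\times\bar Q$ we then have $|\partial_1\hat m|\le C(1+\ell+\delta/h)$ and

$$\big|\hat m-m-(K_h*G-G)\circ p-(K_h*\zeta)\circ p\big|\le C\delta(1+\ell).$$

Since $\hat\pi$ maximizes the empirical criterion, (1) yields

$$\tfrac12R(\hat\pi)\le\sup_\Pi|(E_n-E)[\pi\hat\tau]|+Ca\delta(1+\ell)+\sup_\Pi|T_\pi(K_h*G-G)|+\sup_\Pi|T_\pi(K_h*\zeta)|.$$

The function $\hat\tau$ is independent of the fourth part and satisfies $\|\hat\tau\|_\infty\le Ca(1+\ell+\delta/h)$. By (F2) and (A.3), the first two terms contribute $O(a/\sqrt n)$ in expectation.

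*Step 3: bias.* Let $G_2''=G$ and $\Phi=K_h*G_2-G_2$. Taylor's theorem and the moment conditions on $K$ give $|\Phi^{(2-j)}|\le Ch^{s+j}$ on $[h,1-h]$ for $j=0,1,2$. Apply Lemma A.1 with $\eta=h$. Using $\min\{a,h\}=ah/b$ and $h^{2s+1}=\log n/n$,

$$|T_\pi(K_h*G-G)|\le Ca\,\frac{\omega(h)}b\sqrt{\frac{h\log n}n}\le Ca\,\frac{\omega(b)}{\sqrt b}\sqrt{\frac{\log(1/b)}n}.$$

The second inequality holds because $h\log n\le Ch\log(1/h)\le Cb\log(1/b)$. For a modulus, (A.2) now gives the required bound. For $\omega(\eta)=\eta^{3/4}$, the right side is at most $Ca/\sqrt n$.

*Step 4: noise.* Write $T_\pi(\psi)=\int\psi\,d\nu_\pi$ for a finite signed measure $\nu_\pi$, and put $\bar\nu_\pi(y)=\int K_h(u-y)\,d\nu_\pi(u)$. Then $T_\pi(K_h*\zeta)=\int\zeta\bar\nu_\pi$. By (A.5), this process has sub-Gaussian increments in the semimetric $Cn^{-1/2}d$, where $d(\pi,\pi')=\|\bar\nu_\pi-\bar\nu_{\pi'}\|_2$. It vanishes at $\pi\equiv0$.

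With $\chi_t(u)=e^{itu}$, Plancherel's identity gives

$$d(\pi,\pi')^2\le C\int_{\mathbb R}\min\{1,(ht)^{-2}\}\,|T_\pi(\chi_t)-T_{\pi'}(\chi_t)|^2\,dt.\tag{A.6}$$

For $|t|\le1$, the integrand is at most $Ca^2$ by (1). For $|t|\ge1$, apply Lemma A.1 with $\eta=1/|t|$ to the real and imaginary parts of $\chi_t$. The integrand is then at most

$$Ca^2\min\{1,(bt)^{-2}\}\,\omega(1/|t|)^2.\tag{A.7}$$

Splitting the integral at $|t|=1/b$ and using (A.2),

$$d(\pi,\pi')^2\le Ca^2\{1+I(b)+\omega(b)^2/b\}\le Ca^2I(b).$$

Next let $\varrho=\Pr(\pi(V)\ne\pi'(V))$. Directly from the definition, $|T_\pi(\chi_t)-T_{\pi'}(\chi_t)|\le Ca|t|\varrho$. Use this in (A.6) for $|t|\le\varrho^{-1/2}$, and use (A.7) elsewhere. The result is $d^2\le Ca^2b^{-2}\varrho^{1/2}$. By (F1), the $d$-covering numbers of $\Pi$ are at most $(2+Ca/(b\epsilon))^C$. Hence (F3) and $I(b)\ge c$ give

$$E\Big[\sup_\Pi|T_\pi(K_h*\zeta)|\ \Big|\ \mathcal F\Big]\le\frac C{\sqrt n}\int_0^{Ca\sqrt{I(b)}}\sqrt{\log\Big(2+\frac{Ca}{b\epsilon}\Big)}\,d\epsilon\le Ca\sqrt{\frac{I(b)\log(1/b)}n}.$$

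If $\omega(\eta)=\eta^{3/4}$, then (A.7) is at most $Ca^2|t|^{-3/2}$, and the same split gives $d^2\le Ca^2\varrho^{1/4}$. The diameter is at most $Ca$ and the covering numbers are at most $(2+Ca/\epsilon)^C$. Now (F3) gives $Ca/\sqrt n$. ∎

**Proof of Theorem 2.**

*Step 1: a submodel.* Let $g$ be smooth with $g(0)=0$ and $\|g\|_{(s)}\le1$. Set $Y(0)=0$, and let $Y(1)\in\{-1,1\}$ have mean $g'(U)$ given $(V,U)$. This model belongs to $\mathcal P$, with $\beta=0$ and $G=g$. Its welfare contrast is $T_\pi(g)$.

Let $P_g$ be the law of one observation. Given $V$, the pair $(D,Y)$ equals $(0,0)$ with probability $1-p$ and $(1,\pm1)$ with probability $(p\pm g(p))/2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(P_g^n\,\|\,P_0^n)\le nE[g(p)^2/p]\le Cn\|g\|_2^2.\tag{A.8}$$

*Step 2: the bound $ca/\sqrt n$.* Take $g_\pm(u)=\pm\kappa u/\sqrt n$. For a small constant $\kappa$, (A.8) and Pinsker's inequality put the two sample laws within total variation $1/2$ of each other. The class $\Pi$ contains both constant rules, and subsidizing everyone in $Q$ raises mean take-up by at least $ca$. The regrets of any $\pi$ under $g_+$ and $g_-$ therefore sum to at least $ca/\sqrt n$. Integrating against the minimum of the two sample laws proves the first claim.

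This also proves the second claim when $b$ exceeds any given constant, since $I(b)\log(1/b)$ is then bounded. From now on, $b$ is smaller than a suitable constant.

*Step 3: one scale.* Fix a smooth $\phi:\mathbb R\to[0,1]$ that is supported on $[-1,1]$ and equals one on $[-1/2,1/2]$. Put $\phi_{u,\eta}=\phi((\cdot-u)/\eta)$. For $u\in J$, let $\pi_u\in\Pi$ be the indicator of the high-price side of $H_u$.

Choose $C_1\ge1$ so that $|p_t-p_0|\le\eta/4$ whenever $t\le a$ and $\eta\ge C_1a$. For all sufficiently small $\eta\ge C_1a$,

$$T_{\pi_u}(\phi_{u,\eta})\ge ca\,\omega(\eta).\tag{A.9}$$

To see this, consider the terms of (2).

- The volume integral is $O(\eta)$, because $|\partial_1p|\ge c$.
- Faces of $Q$ parallel to $e_1$ have $\mathbf n_1=0$. The other two contribute $O(\eta)$, by Assumption 3(ii) at scale $2\eta$.
- On $H_u$ we have $-\mathbf n_1\ge c$, so this facet contributes a nonnegative amount for every $x$. For $x_0$ it contributes at least $c\,\omega(\eta/4)\ge c\,\omega(\eta)/2$.

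Since $\omega(\eta)\ge\omega(1)\sqrt\eta$, the last contribution dominates for small $\eta$.

*Step 4: many scales.* Let $\mathcal D$ consist of the numbers $2^iC_1b$, $i\ge0$, that are at most $b^{2/3}$. Put
$$y_\eta=\omega(\eta)/\sqrt\eta,\qquad\Omega=\sum_{\eta\in\mathcal D}y_\eta^2.$$
Then

$$\Omega\ge cI(b)\ge c.\tag{A.10}$$

Indeed, $I(b)=\int_b^1y_\eta^2\,d\eta/\eta$ and $y_\eta$ is nonincreasing, so $[b,b^{2/3}]$ carries at least a third of this integral. The part over $[C_1b,b^{2/3}]$ is at most $\Omega\log2$. The part over $[b,C_1b]$ is at most $C\Omega$, because $y_b^2\le C_1y_{C_1b}^2$.

Choose $u_1,\dots,u_N\in J$ at spacing $3b^{2/3}$, with $N\ge cb^{-2/3}$. For a small constant $\kappa$, define

$$g_j=\epsilon\sum_{\eta\in\mathcal D}y_\eta\,\eta^{-1/2}\phi_{u_j,\eta},\qquad\epsilon=\kappa\sqrt{\frac{\log(1/b)}{n\Omega}}.$$

These functions have disjoint supports inside $(0,1)$. Since $y_\eta\le\sqrt\Omega$ on $\mathcal D$, summing geometric series gives

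$$\|g_j\|_\infty\le C\epsilon\sqrt{\Omega/b},\qquad\|g_j\|_{(s)}\le C\epsilon\sqrt\Omega\,b^{-s-1/2}\le C\kappa.$$

The last step uses $b^{2s+1}\ge\log n/n\ge\log(1/b)/n$. Thus each $g_j$ is admissible in Step 1 when $\kappa$ is small.

For scales $\eta$ and $\eta'$ with indices $i$ and $i'$,
$$(\eta\eta')^{-1/2}\int\phi_{u,\eta}\phi_{u,\eta'}\le2\cdot2^{-|i-i'|/2}.$$
It follows that $\|g_j\|_2^2\le C\epsilon^2\Omega$, and by (A.8),

$$\mathrm{KL}(P_{g_j}^n\,\|\,P_0^n)\le C\kappa^2\log(1/b).\tag{A.11}$$

Summing (A.9) over $\mathcal D$ gives $T_{\pi_{u_j}}(g_j)\ge2\tau$, where $\tau=c_2a\epsilon\Omega$ for a constant $c_2>0$.

*Step 5: no rule suits many hypotheses.* Fix $\pi\in\Pi$ and apply (1) to $\sum_j\pm g_j\circ p$ with suitable signs. Because the supports are disjoint,

$$\sum_j|T_\pi(g_j)|\le Ca\epsilon\sqrt{\Omega/b}.$$

By (A.10), at most $Cb^{-1/2}$ indices satisfy $T_\pi(g_j)\ge\tau$. They form a fraction at most $Cb^{1/6}\le b^{1/7}$ of all indices.

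Let $\tilde\pi$ be any statistical decision rule and draw $j$ uniformly. Consider the event $\{T_{\tilde\pi}(g_j)\ge\tau\}$. If the data come from $P_0^n$ independently of $j$, it has probability at most $b^{1/7}$. Let $\varpi$ be its probability when the data come from $P_{g_j}^n$. The data processing inequality and (A.11) give

$$\tfrac17\varpi\log(1/b)-\log2\le C\kappa^2\log(1/b).$$

Hence $\varpi\le1/2$ when $\kappa$ and $b$ are small. Off the event, the regret is at least $\tau$. Therefore

$$R_n^*(a)\ge\tau/2\ge ca\sqrt{\Omega\log(1/b)/n},$$

and (A.10) completes the proof. ∎

**Proof of Proposition 2.** For $b$ above a constant, use the first bound of Theorem 2. Otherwise repeat Steps 3–5 with the function $z_1$ in place of $p$ in the definition of $T_\pi$. Take $\omega\equiv1$ and $H_u=\{z_1=u\}$, with $J$ a closed interval interior to the price range of $Q$. Lemma 1 and Assumption 3(ii) hold for this choice. The resulting $g_j$ are functions of price, supported inside that range.

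To embed them in the model, set $\mu(x,z_{-1},u)=g_j(z_1)$ if $p(x,z_1,z_{-1})=u$ for some $(z_1,z_{-1})\in\mathcal Z$, and set $\mu=0$ otherwise. The solution $z_1$ is unique and smooth in $(z_{-1},u)$, and $g_j$ vanishes in a fixed neighborhood of the ends of the price range of $\mathcal Z$. So $\mu$ is smooth, vanishes at $u=0$, and has Hölder norm at most $C\|g_j\|_{(s)}$. This norm is at most one for small $\kappa$.

Let $Y(0)=0$, and let $Y(1)\in\{-1,1\}$ have conditional mean $\partial_u\mu(S,U)$. Then $m(v)=g_j(z_1)$, and (A.8) becomes $\mathrm{KL}\le nE[g_j(Z_1)^2/p]\le Cn\|g_j\|_2^2$. The argument now gives the lower bound with $I(b)=1/b-1$. ∎

## Appendix B: Verification of Assumption 3

Fix $x$ and normalize $\|w\|_{C^1}=1$. Put $\tilde w=w/\Lambda'(q)$, which has bounded $C^1$ norm.

First restrict $q$ to a line segment parametrized by arc length $y$. Where $q'\ne0$,

$$\Psi'(p)\,w=(\Psi\circ p)'\,\tilde w/q'.$$

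If $|q'|\ge c$ on the segment, integration by parts bounds the integral of this function by $C\eta$. If instead $q'$ is monotone on each of a bounded number of subintervals, then for every $\tau>0$,

$$\Big|\int\Psi'(p)\,w\,dy\Big|\le C\big(\mathrm{Leb}\{|q'|\le\tau\}+\eta/\tau\big).\tag{B.1}$$

Indeed, $\{|q'|>\tau\}$ is a union of boundedly many intervals on which $1/q'$ is monotone and bounded by $1/\tau$. Integration by parts gives $C\eta/\tau$ on each.

**Proof of Lemma 2(a).** The case $\omega\equiv1$ is immediate. Let $E$ be the linear hyperplane parallel to $F$.

*Case $r\ge1$.* At each point, either some unit vector $\mathbf d\in E$ has $\partial_{\mathbf d}q\ne0$, or $E$ is the tangent space and some unit vector $\mathbf d\in E$ has $\partial_{\mathbf d}^2q\ne0$. The set of pairs of a point of $\bar Q$ and a hyperplane $E$ is compact.

By uniform continuity, $\bar Q$ can therefore be cut into a fixed number of boxes with the following property. For each box and each $E$, some unit vector $\mathbf d\in E$ has $|\partial_{\mathbf d}q|\ge c$ throughout the box or $|\partial_{\mathbf d}^2q|\ge c$ throughout the box. Integrate first along lines parallel to $\mathbf d$. The first alternative gives $C\eta$. The second gives $C\sqrt\eta$, by (B.1) with $\tau=\sqrt\eta$.

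*Case $r\ge2$.* When $E$ is the tangent space, it contains a two-dimensional plane on which the Hessian is nonsingular. The same compactness argument now gives the following second alternative. On some plane $E_2\subset E$, the Hessian stays throughout the box within $c$ of a fixed matrix whose singular values are at least $2c$.

Slice the part of $F$ in the box by translates of $E_2$. Each slice is a convex polygon with a bounded number of edges. Its in-plane gradient satisfies $\|\nabla q(y)-\nabla q(y')\|\ge c\|y-y'\|$. If $y_0$ minimizes $\|\nabla q\|$ on the polygon, it follows that $\|\nabla q(y)\|\ge c\|y-y_0\|/2$.

The disc of radius $\sqrt\eta$ about $y_0$ contributes at most $C\eta$. Outside this disc, let $\mathbf v=\tilde w\,\nabla q/\|\nabla q\|^2$. Then

$$\Psi'(p)\,w=\operatorname{div}(\Psi(p)\mathbf v)-\Psi(p)\operatorname{div}\mathbf v,$$

with $\|\mathbf v\|\le C/\|y-y_0\|$ and $|\operatorname{div}\mathbf v|\le C/\|y-y_0\|^2$. Apply the divergence theorem. The circular part of the boundary contributes $C\eta$. The edges and the area integral each contribute $C\eta\log(e/\eta)$. The total is at most $C\eta^{3/4}$, and integrating over the slices proves the claim. ∎

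**Proof of Lemma 2(b).** If $L=1$, let $J_0$ be an interval of levels attained in the interior of $Q$, and let $H_u$ be the point where $p(x_0,\cdot)=u$.

If $L\ge2$, consider the map $z\mapsto(p,\nabla q/\|\nabla q\|)$ for $x=x_0$ on the given open set. The kernel of its differential is the null space of the Hessian form on the tangent space, which has dimension $L-1-r$. By the constant rank theorem, there is a chart near an interior point $z_0$ in which the fibers of this map are parallel discs of that dimension. They are points if $L-1-r=0$.

Move $z_0$ slightly in the price direction, so that its level $u$ ranges over an interval $J_0$. This gives discs $\Sigma_u$ with uniformly bi-Lipschitz parametrizations, at distance at least $c$ from $\partial Q$.

On $\Sigma_u$, the unit normal of the level set is constant and orthogonal to $\Sigma_u$. So $\Sigma_u$ lies in a single tangent hyperplane $H_u$, whose normal has first coordinate bounded away from zero. Both $p-u$ and its gradient along $H_u$ vanish on $\Sigma_u$. Hence $|p-u|\le\eta$ at all points of $H_u$ within distance $c\sqrt\eta$ of $\Sigma_u$. The disc contains at least $c\eta^{-(L-1-r)/2}$ points that are $\sqrt\eta$ apart. This neighborhood therefore has measure at least
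$$c\,\eta^{(L-1)/2}\,\eta^{-(L-1-r)/2}=c\,\eta^{r/2}.$$

It remains to control the two faces of $Q$. By Sard's theorem, the critical values of the finitely many restrictions of $p(x,\cdot)$ to these closed faces form a compact null set. For $L=1$, count the values at both endpoints as critical. Choose a closed interval $J\subset J_0$ at positive distance from this set. At points of the faces whose level is near $J$, the gradient along the face is bounded below. Integrating locally along a direction of nonzero derivative gives the bound $C\eta$. ∎

**Proof of Proposition 1.** Subdivide as in Lemma 2(a), so that each segment has $|q^{(j)}|\ge c$ throughout for some $j\le k$. The case $j=1$ gives $C\eta$.

For $j\ge2$, Rolle's theorem shows that $q''$ has at most $j-2$ zeros. The standard sublevel estimate states that $\mathrm{Leb}\{|g|\le\tau\}\le C\tau^{1/i}$ on any interval where $|g^{(i)}|\ge c$ (Carbery, Christ and Wright, 1999). Apply it to $g=q'$ with $i=j-1$, and take $\tau=\eta^{(j-1)/j}$ in (B.1). The resulting bound is $C\eta^{1/j}\le C\eta^{1/k}$. So Assumption 3(i) holds with the modulus $\eta^{1/k}$.

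Taylor's theorem along the assumed tangent lines gives the lower bound in Assumption 3(ii) with the same modulus. The faces are handled by Sard's theorem as above. Since $I(b)$ is of order $b^{2/k-1}$, Theorems 1 and 2 give the result. ∎

**Proof of Theorem 4.** Put $\omega(\eta)=\sqrt{\eta/(\eta+|\theta|)}$. This is a modulus with $\omega(1)\ge c$ over $\Gamma$, and it is within a factor $\sqrt2$ of $\min\{1,\sqrt{\eta/|\theta|}\}$. By compactness, both partial derivatives of $q$ are bounded above and away from zero in absolute value, uniformly over $\Gamma$.

Along a unit direction $\mathbf d$, the second derivative of $q$ is the constant $2\theta\,\mathbf d_1\mathbf d_2$. If one coordinate of $\mathbf d$ is smaller in absolute value than a suitable constant, then $|q'|\ge c$ and the integral in Assumption 3(i) is at most $C\eta\le C\omega(\eta)$. Otherwise $|q''|\ge c|\theta|$. For $\theta\ne0$, (B.1) with $\tau=\sqrt{\eta|\theta|}$ then gives $C\sqrt{\eta/|\theta|}$. The integral is also at most $C$ for every $\theta$. Thus Assumption 3(i) holds uniformly over $\Gamma$.

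For Assumption 3(ii), take a fixed segment in the price direction in the interior of $Q$. Its levels fill an interval $J$ of length at least $c$. Let $H_u$ be the tangent line at the point of level $u$. At distance $y$ along $H_u$, the index differs from its value at that point by at most $|\theta|y^2$. This gives the lower bound $c\,\omega(\eta)$. The condition on the faces follows from $|\partial_2q|\ge c$.

Finally,

$$\int_b^\infty\frac{d\eta}{\eta(\eta+|\theta|)}=\frac{\log(1+|\theta|/b)}{|\theta|}.$$

This exceeds $I(b)$ by at most one, and $I(b)\ge c$. The two quantities are therefore of the same order, and Theorems 1 and 2 complete the proof. ∎
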